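# Graph coarsening with multigrid guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is contracting edges enough to solve a Laplacian system? Aggregation multigrid is built on the premise that it is, but its worst-case efficiency has been established only for special graphs. This paper shows that every weighted graph has a hierarchy of coarsenings, obtained by contracting some edges and slightly rescaling others, whose V-cycle with Jacobi smoothing approximates the Laplacian pseudoinverse within $1\pm\epsilon$ on the whole space. For polynomially bounded weights, the hierarchy is built and applied in nearly-linear time. The construction only relaxes random test vectors. It uses no eigenvectors, sparsification, elimination or auxiliary solver.

The paper then turns to coarsening without rescaling. Here the V-cycle fails already on a path. Nevertheless, a Chebyshev-accelerated cycle is shown to run in nearly-linear time on every unweighted graph.

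## 1 Introduction

A common way of handling a large graph is to merge neighboring vertices, solve the smaller problem that remains, and copy the solution back while correcting it locally. Applied recursively to a Laplacian system $Lx=b$, this recipe is called *aggregation multigrid*. It is one of the basic uses of graph coarsening.

Fast Laplacian solvers come in two families. The first rests on sparsification, combined with low-stretch trees, elimination or squaring. It runs in nearly-linear time on all graphs (Spielman and Teng, 2014; Peng and Spielman, 2014; Kyng et al., 2016; Jambulapati and Sidford, 2021). Some of these solvers have the form of a multigrid cycle, but their levels are sparsified Schur complements or squares, and so contain edges that the input lacks.

The second family rests on coarsening, and its speed is largely an empirical fact (Koutis et al., 2011; Livne and Brandt, 2012; Livne, 2026). Its theory includes two-level bounds (Koutis and Miller, 2008), multi-level bounds on structured grids (Brannick et al., 2013), and convergence guarantees that leave the rate of coarsening uncontrolled (Napov and Notay, 2012). A worst-case analysis of algebraic multigrid appears on a recent list of open problems (Amsel et al., 2026, Problem 2.3).

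Loukas (2018) drew attention to this imbalance between sparsification and coarsening and proposed *restricted spectral approximation* to address it. His measure asks that $\|x-\tilde x\|_L\le\epsilon\|x\|_L$ for all $x$ in a chosen subspace, where $\tilde x$ is the result of coarsening and lifting $x$. It has strong consequences when $\epsilon$ is small. However, the subspace has to be computed beforehand, the errors of successive levels compound, and nothing ensures that a small error is compatible with a large reduction.

**Measuring error after smoothing.** A multi-level method never needs the coarse graph to represent what local relaxation can remove. I therefore replace the restriction to a subspace by a number of Jacobi sweeps. The central finding is that every graph can lose a fraction $\Omega(\delta)$ of its total weight while incurring an error of only about $\delta^{3/2}$ in this sense. About $1/\delta$ such levels reduce the graph to a single vertex, and their errors add up to about $\sqrt\delta$. Here logarithmic factors are suppressed.

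Two observations lead to this. First, contracting edges makes a graph conduct better, and on smooth vectors the effect is cancelled by weakening edges, provided that contractions are sampled according to effective resistance. Second, for most of the edge weight of any graph, short random walks from the two endpoints of an edge have almost the same distribution. Such an edge matters little to any smooth vector, and its effective resistance can be found locally.

**Results and their scope.** Let $G$ have $N$ vertices and $M$ edges.

- For polynomially bounded weights, a hierarchy of rescaled coarsenings can be built in $M\operatorname{polylog}M$ operations, such that a V-cycle of the same cost halves the error of every Laplacian system (Theorem 3.4). Lifting is piecewise constant and every level is a minor of $G$.
- Without rescaling, a V-cycle needs $\Omega(N)$ sweeps on the path, whatever the hierarchy (Proposition 3.6).
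- Every unweighted graph has a hierarchy without rescaling on which a Chebyshev cycle halves the error in $O(M\log^4N)$ operations (Theorem 5.2). These are exactly the coarse graphs studied by Loukas.

To my knowledge, these are the first nearly-linear bounds for aggregation multigrid that make no assumption on the structure of the graph. They establish what coarsening can do on its own. They do not give a faster Laplacian solver, and their logarithmic overhead exceeds what Amsel et al. ask for.

The closest earlier idea is due to Li and Schild (2018), who contract, delete and reweight edges so that the pseudoinverse is preserved in expectation; see also Bravo-Hermsdorff and Gunderson (2019). Forster et al. (2021) perform such steps in batches and build a solver around them. These methods solve Laplacian systems in order to choose their edges. Forster et al. break the circularity with elimination and ultrasparsifiers, at an overhead of $N^{o(1)}$. The second observation above removes it altogether.

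## 2 Coarsening and multi-level cycles

Throughout, $G=(\mathcal V,\mathcal E,w)$ is connected and has positive weights. Parallel edges are allowed and loops are discarded. Write $W=\sum_e w_e$ for the total weight, $d_v$ for the weighted degree and $D=\operatorname{diag}(d_v)$. For an edge $e=(u,v)$, let $b_e=1_u-1_v$ and $d_e=\min\{d_u,d_v\}$. The Laplacian is $L=\sum_e w_eb_eb_e^\top$, and it satisfies $0\preceq L\preceq2D$. The effective resistance of $e$ is $R_e=b_e^\top L^+b_e$, and $\|x\|_L^2=x^\top Lx$.

Running times count real arithmetic operations and draws from standard distributions. Most proofs are deferred to Appendix A.

### 2.1 Consistent and rescaled coarsening

A coarsening partitions $\mathcal V$ into $n$ connected *contraction sets* and turns each into a vertex. The *lifting matrix* $Q\in\{0,1\}^{N\times n}$ has the indicator vectors of these sets as its columns. All edges between different sets survive.

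If they keep their weights, the coarse Laplacian is $L_c=Q^\top LQ$. Following Loukas, I call this coarsening *consistent*; the multigrid term is Galerkin. Only a small departure from it will be needed.

**Definition 2.1** (Rescaled coarsening). *A coarsening is $\delta$-rescaled if every surviving edge either keeps its weight or has it multiplied by $1-\delta$.*

Scaling the entire coarse operator by one factor is a familiar heuristic (Braess, 1995; Livne and Brandt, 2012). Here the decision is made edge by edge.

### 2.2 The V-cycle

A *Jacobi sweep* for $Lx=b$ is the update $x\leftarrow x+\frac12D^{-1}(b-Lx)$. It multiplies the error by
$$S=I-\tfrac12D^{-1}L,$$
which is also the transition matrix of the lazy random walk on $G$.

A *hierarchy* is a sequence $G=G_0,G_1,\dots,G_c$ in which $G_\ell$ is a coarsening of $G_{\ell-1}$, with Laplacian $L_\ell$ and lifting matrix $Q_\ell$. Unless stated otherwise, $G_c$ is a single vertex.

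> **Scheme 1: V-cycle.** Set $B_c=0$. For $\ell<c$ and $b\perp1$, compute $B_\ell b$ as follows.
>
> 1. Starting from $x=0$, perform $t$ Jacobi sweeps for $L_\ell x=b$.
> 2. Set $x\leftarrow x+Q_{\ell+1}B_{\ell+1}Q_{\ell+1}^\top(b-L_\ell x)$.
> 3. Perform $t$ more sweeps and return $x$.

Following the error through the three steps gives
$$I-B_\ell L_\ell=S_\ell^t\,(I-Q_{\ell+1}B_{\ell+1}Q_{\ell+1}^\top L_\ell)\,S_\ell^t.\tag{1}$$

## 3 An unrestricted notion of approximation

### 3.1 Smoothed spectral approximation

**Definition 3.1.** *A graph and its coarsening are $(t,\sigma)$-similar if*
$$\|S^t(I-QL_c^+Q^\top L)S^tx\|_L\le\sigma\|x\|_L\quad\text{for all }x\in\mathbb R^N.$$

The smallest such $\sigma$ is the two-grid convergence factor of multigrid theory. It yields a guarantee of the restricted type for all low-frequency eigenspaces at once, when coarsening and lifting are accompanied by smoothing.

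**Corollary 3.2.** *Suppose that the graphs are $(t,\sigma)$-similar, and let $x$ lie in the span of the eigenvectors of $D^{-1}L$ with eigenvalue at most $\lambda$. Then $x_c=L_c^+Q^\top LS^tx$ and $\tilde x=S^tQx_c$ satisfy $\|x-\tilde x\|_L\le(\sigma+t\lambda)\|x\|_L$.*

*Proof.* By definition, $\|S^{2t}x-\tilde x\|_L\le\sigma\|x\|_L$. Also $\|x-S^{2t}x\|_L\le t\lambda\|x\|_L$, because $0\le1-(1-s/2)^{2t}\le ts$ for $s\in[0,2]$. ∎

Errors accumulate over the levels by the same product rule as in Loukas's analysis.

**Proposition 3.3.** *If $G_{\ell-1}$ and $G_\ell$ are $(t,\sigma_\ell)$-similar for $\ell=1,\dots,c$, then*
$$\|x-B_0Lx\|_L\le\Big(\prod_{\ell=1}^c(1+\sigma_\ell)-1\Big)\|x\|_L\quad\text{for all }x\in\mathbb R^N.$$

### 3.2 Implications for linear systems

The main result is that this product can be kept close to one all the way down to a single vertex. Let $w_{\min}$ be the smallest edge weight of $G$ and let $C_0$ be a sufficiently large absolute constant.

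**Theorem 3.4** (Approximation on the whole space). *Let $G$ be a connected weighted graph, let $\epsilon\in(0,\frac12]$, and put $\Lambda=C_0\ln\frac{2W}{\epsilon w_{\min}}$. With probability at least $1-N^{-10}$, Algorithm 2 returns a hierarchy of $c=O(\Lambda^5/\epsilon^2)$ rescaled coarsenings whose V-cycle, with $t=O(\Lambda^{21}/\epsilon^8)$, satisfies*
$$\|x-B_0Lx\|_L\le\epsilon\|x\|_L\quad\text{for all }x\in\mathbb R^N.$$
*Building the hierarchy and applying $B_0$ each take $M\cdot\operatorname{poly}(\Lambda/\epsilon)$ operations.*

By Cauchy–Schwarz, it follows that
$$(1-\epsilon)\,b^\top L^+b\le b^\top B_0b\le(1+\epsilon)\,b^\top L^+b\quad\text{for all }b\perp1,$$
which is the kind of guarantee a spectral sparsifier provides. Taking $\epsilon=\frac12$ and iterating $x\leftarrow x+B_0(b-Lx)$ gives a solver.

**Corollary 3.5.** *With the same probability, for every $b\perp1$ and $\eta\in(0,\frac12]$, repeated V-cycles find $x$ with $\|x-L^+b\|_L\le\eta\|L^+b\|_L$. The total cost is $M\operatorname{polylog}(2W/w_{\min})\log(1/\eta)$.*

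### 3.3 A limit of consistent coarsening

Rescaling changes a weight only slightly at each level, yet Theorem 3.4 is false without it.

**Proposition 3.6.** *For every hierarchy of consistent coarsenings of the unweighted path on $N$ vertices, the vector $x(i)=i$ satisfies*
$$\|x-B_0Lx\|_L\ge\Big(1-\frac{2ct}{N-1}\Big)\|x\|_L.$$

## 4 Graph coarsening by diffusion distance

This section constructs the hierarchy. Apart from Algorithm 2, it concerns a single level, and $G$ denotes the graph being coarsened. The parameters satisfy
$$0<\delta\le10^{-6},\qquad\Lambda\ge20\ln(2M),\qquad\tau=(\delta/\Lambda)^2,\qquad t=\lceil128\Lambda/\tau^2\rceil.\tag{2}$$

It is convenient to work in the coordinates $y=L^{1/2}x$, in which $\|x\|_L$ becomes the Euclidean norm on $\mathcal H=1^\perp$. Define
$$U=\big(I-\tfrac12L^{1/2}D^{-1}L^{1/2}\big)^t,\qquad z_e=L^{+1/2}b_e/\sqrt{R_e},$$
where $L^{+1/2}$ is the square root of $L^+$. Operators in these coordinates are regarded as acting on $\mathcal H$. One has
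$$L^{1/2}S^t=UL^{1/2},\qquad0\preceq U\preceq I,\qquad\|z_e\|=1,\qquad\sum_ew_eR_ez_ez_e^\top=I.$$

### 4.1 Edges that can be judged locally

Contracting $e$ removes the direction $z_e$ from the coarse space. This is harmless when smoothing nearly annihilates $z_e$. Although $z_e$ depends on the entire graph, there is a local certificate for this.

Let $\nu_u$ be row $u$ of $S^t$. The *diffusion distance* of $e=(u,v)$ is the total variation distance
$$\Delta_e=\tfrac12\|\nu_u-\nu_v\|_1.$$

**Lemma 4.1.** *Every edge satisfies $\|Uz_e\|^2\le z_e^\top Uz_e\le\Delta_e$.*

In every graph, a typical edge has a small diffusion distance. Its resistance is also within a constant factor of the trivial lower bound $1/d_e$.

**Lemma 4.2.** *One has $\displaystyle\sum_ew_e\Delta_e^2\le\frac{2W\ln N}{t}$ and $\displaystyle\sum_ew_ed_eR_e\le2W$.*

The first inequality comes from the entropy method for random walks, as used by Benjamini et al. (2015).

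Both quantities can be estimated from relaxed test vectors, in the manner of the algebraic distance of Ron et al. (2011). The distributions are borrowed from the sketches of Indyk (2006) and of Spielman and Srivastava (2011).

- *Distances.* Draw $O(\Lambda)$ vectors with independent standard Cauchy entries and apply $S^t$ to each. Let $a_e$ be the median of $|b_e^\top x|$ over the resulting vectors $x$.
- *Resistances.* Draw $O(\Lambda/\delta)$ right-hand sides $\xi=\sum_e\sqrt{w_e}\,g_eb_e$ with independent standard Gaussian $g_e$. For each, perform $t$ sweeps for $Lx=\xi$, starting from zero. Let $r_e$ be the mean of $(b_e^\top x)^2$ over the results.

Call an edge *admissible* if $a_e\le\tau$ and $d_er_e\le16$.

**Proposition 4.3.** *With probability at least $1-e^{-\Lambda/2}$, the admissible edges have total weight at least $W/2$, and each of them satisfies*
$$\|Uz_e\|\le\delta/\Lambda,\qquad|r_e-R_e|\le2\sqrt\delta\,R_e,\qquad d_eR_e\le32.\tag{3}$$

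When this happens, I say that the test vectors are *accurate*.

### 4.2 Error and progress of one level

The *tail* of an edge is its endpoint of smaller degree, with ties broken arbitrarily. The other endpoint is its *head*.

> **Algorithm 1: Single-level coarsening by diffusion distance**
>
> 1. Compute $a_e$ and $r_e$ for all edges.
> 2. Color each vertex red or blue by an independent fair coin. An edge is *eligible* if it is admissible, its tail is red and its head is blue.
> 3. Independently, each red vertex picks at most one of the eligible edges of which it is the tail. It picks $e$ with probability $p_e=\delta w_er_e$.
> 4. Multiply the weights of all eligible edges by $1-\delta$, and contract the set $F$ of picked edges.

Step 3 is well defined, since admissibility makes the probabilities at a vertex sum to at most $16\delta$. The edges of $F$ form disjoint stars with blue centers.

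The next two statements are conditional on any accurate outcome of the test vectors. The first shows that the effects of contraction and rescaling, each of order $\delta$, cancel.

**Theorem 4.4** (Error). *With probability at least $1-e^{-\Lambda/2}$, the graph $G$ and the output of Algorithm 1 are $(t,C_1\Lambda\delta^{3/2})$-similar, where $C_1$ is an absolute constant.*

The second shows that the total weight falls much faster than effective resistances can grow.

**Proposition 4.5** (Progress). *The total weight $W_c$ and the Laplacian $L_c$ of the output satisfy*
$$\mathbf E\,W_c\le(1-\delta/8)W,\qquad\mathbf E\,[b^\top QL_c^+Q^\top b]\le(1+10\delta^{3/2})\,b^\top L^+b\quad\text{for all }b\perp1.$$

### 4.3 The multi-level algorithm

Every edge has $R_eW\ge1$. The two trends in Proposition 4.5 can therefore continue only until no edge is left. In what follows, $\theta>0$ is a sufficiently small absolute constant.

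> **Algorithm 2: Multi-level coarsening**
>
> 1. Take $\Lambda$ as in Theorem 3.4, $\delta=\theta\epsilon^2/\Lambda^4$, and $\tau,t$ as in (2).
> 2. Apply Algorithm 1 repeatedly with fresh randomness, until one vertex remains or $\bar c=\lceil20\Lambda/\delta\rceil$ levels have been built.

## 5 Consistent coarsening of unweighted graphs

Proposition 3.6 leaves room for cycles that visit each coarse level several times. If a level reduces the number of edges by a factor $\rho$, one can afford almost $\rho$ visits. The following result shows that about $\sqrt\rho$ suffice. It is a restricted spectral approximation bound in which the subspace is all of $\mathbb R^N$.

**Theorem 5.1.** *Let $G$ be a connected weighted graph, $\rho\ge2$ and $\gamma=12\log_2N$. There are a consistent coarsening with $W_c\le W/\rho$ and a map $\Pi$, which takes a weighted average over each contraction set, such that for all $x\in\mathbb R^N$*
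$$\|x-\Pi x\|_D\le\gamma\rho\,\|x\|_L,\qquad\|x-\Pi x\|_L\le\gamma\sqrt\rho\,\|x\|_L.\tag{4}$$
*If $G$ is unweighted, such a coarsening with $\gamma=\operatorname{polylog}M$ can be found with high probability in $\rho M\operatorname{polylog}M$ operations.*

The contraction sets are the boundary-linked expanders of Goranci et al. (2021). Ordinary expansion would bound both errors by about $\rho$. The gain in the second comes from controlling $x-\Pi x$ more tightly on the boundary of a set than inside it, as in the Cheeger inequality of Jammes (2015) for Steklov eigenvalues.

The appropriate cycle is the polynomially accelerated one of Axelsson and Vassilevski (1989).

> **Scheme 2: Chebyshev cycle.** The coarsest system is solved exactly. At any other level, $B_\ell b$ is the result of $q$ preconditioned Chebyshev iterations for $L_\ell x=b$, started from zero. The preconditioner maps a residual $r$ to the sum of $Q_{\ell+1}B_{\ell+1}Q_{\ell+1}^\top r$ and the result of $\rho$ Jacobi sweeps for $L_\ell x=r$, started from zero.

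**Theorem 5.2.** *Every connected unweighted graph has a hierarchy of consistent coarsenings and integers $\rho,q$ for which Scheme 2 costs $O(M\log^4N)$ operations and satisfies $\|x-B_0Lx\|_L\le\frac12\|x\|_L$ for all $x$. A hierarchy with cycle cost $M\operatorname{polylog}M$ can be found with high probability in $M\operatorname{polylog}M$ operations.*

## 6 Conclusions

Contraction, rescaling and local relaxation suffice to approximate the pseudoinverse of any graph Laplacian on the whole space. On unweighted graphs, the rescaling can be traded for an accelerated cycle.

Several questions remain. The logarithmic exponents in Theorem 3.4 are far too large to guide an implementation, and I have not tested the algorithm numerically. The guarantees concern the aggregation rules given here and do not cover the greedy rules of existing codes. Finally, I do not know whether the dependence on $W/w_{\min}$ can be removed, or whether Theorem 5.2 extends to weighted graphs, where reducing the total weight need not reduce the number of edges.

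## A Deferred proofs

### A.1 Proof of Proposition 3.3

Consider one level and put
$$J=L^{1/2}QL_c^{+1/2},\qquad K=JJ^\top=L^{1/2}QL_c^+Q^\top L^{1/2}.$$
Since $L^{1/2}S^t=UL^{1/2}$, the two graphs are $(t,\sigma)$-similar exactly when
$$\|U(I-K)U\|\le\sigma\quad\text{on }\mathcal H.\tag{5}$$
In that case $\|UJ\|^2=\|UKU\|\le1+\sigma$. The matrix $Q$ maps constants to constants, so
$$L^{1/2}(S^tQ)=UJL_c^{1/2},\qquad L_c^{1/2}(L_c^+Q^\top LS^t)=(UJ)^\top L^{1/2}.$$
Thus $S^tQ$ and $L_c^+Q^\top LS^t$ both have norm at most $\sqrt{1+\sigma}$ with respect to the fine and coarse semi-norms.

Let $B$ and $B'$ be the V-cycles of the fine and the coarse graph. Since $L_cL_c^+Q^\top L=Q^\top L$, equation (1) can be written as
$$I-BL=S^t(I-QL_c^+Q^\top L)S^t+(S^tQ)\,(I-B'L_c)\,(L_c^+Q^\top LS^t).$$
Let $\epsilon_\ell$ be the norm of $I-B_\ell L_\ell$ with respect to $\|\cdot\|_{L_\ell}$. The identity gives $1+\epsilon_{\ell-1}\le(1+\sigma_\ell)(1+\epsilon_\ell)$. On a single vertex the semi-norm vanishes, so $\epsilon_c=0$, and the claim follows. ∎

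### A.2 Proof of Proposition 3.6

Put $\bar Q_\ell=Q_1\cdots Q_\ell$. At any moment of the cycle, let $f$ be $x$ minus the sum of the lifted iterates of all active levels. Consistency gives $L_\ell=\bar Q_\ell^\top L\bar Q_\ell$, so the residual at the current level is $\bar Q_\ell^\top Lf$. The cycle therefore consists of $2ct$ updates
$$f\leftarrow f-\tfrac12\bar Q_\ell D_\ell^{-1}\bar Q_\ell^\top Lf,$$
which lead from $f=x$ to $f=x-B_0Lx$.

Consider one update. Its level partitions the path into $n\ge2$ intervals, with coarse degrees $d_1=d_n=1$ and $d_i=2$ otherwise. Let $g_i$ be the increment of $f$ across the edge between intervals $i$ and $i+1$, and set $g_0=g_n=0$. The update adds $(g_i-g_{i-1})/(2d_i)$ to $f$ on interval $i$. Increments inside the intervals do not change, whereas $g_i$ becomes
$$g_i+\frac{g_{i+1}-g_i}{2d_{i+1}}+\frac{g_{i-1}-g_i}{2d_i}.$$
This is a convex combination of $g_{i-1},g_i,g_{i+1}$, so all increments stay in $[0,1]$. Their sum over the whole path drops by $(g_1+g_{n-1})/2\le1$.

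At the end the sum is at least $N-1-2ct$. By Cauchy–Schwarz, $\|f\|_L\ge(N-1-2ct)/\sqrt{N-1}$, while $\|x\|_L=\sqrt{N-1}$. ∎

### A.3 Proof of Lemma 4.1

The first inequality follows from $0\preceq U\preceq I$. For the second, let $f=L^+b_e$ with $e=(u,v)$. By the maximum principle, $f$ is largest at $u$ and smallest at $v$. Its values therefore lie in an interval of length $R_e$, and
$$R_e\,z_e^\top Uz_e=b_e^\top L^{+1/2}UL^{1/2}f=b_e^\top S^tf=\langle\nu_u-\nu_v,f\rangle\le\Delta_eR_e.\qquad∎$$

### A.4 Proof of Lemma 4.2

Let $X_0,X_1,\dots$ be the lazy walk started from its stationary distribution $\pi_u=d_u/(2W)$. Let $h_j=H(X_j\mid X_0)\le\ln N$ be the conditional entropy. By stationarity and the Markov property, the conditional mutual information $I_j=I(X_1;X_{j+1}\mid X_0)$ equals $h_{j+1}-h_j$. The data processing inequality shows that $I_j$ is non-increasing. Hence $I_t\le h_{t+1}/(t+1)\le(\ln N)/t$.

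Let $\nu'_u$ be row $u$ of $S^{t+1}$. Then $I_t$ is the expected Kullback–Leibler divergence of $\nu_{X_1}$ from $\nu'_{X_0}$. Split the holding probability $\frac12$ at $u$ among the incident edges, giving $w_e/(2d_u)$ to edge $e$. Pinsker's inequality and the triangle inequality yield
$$
\begin{aligned}
I_t&\ge\sum_u\pi_u\sum_{e=(u,v)\ni u}\frac{w_e}{2d_u}\Big(2\operatorname{TV}(\nu_u,\nu_u')^2+2\operatorname{TV}(\nu_v,\nu_u')^2\Big)\\
&\ge\sum_u\sum_{e\ni u}\frac{w_e\Delta_e^2}{4W}=\frac1{2W}\sum_ew_e\Delta_e^2.
\end{aligned}
$$
This proves the first claim.

By Kirchhoff's theorem, $w_eR_e$ is the probability that $e$ belongs to a weighted random spanning tree $\mathcal T$. The second sum is thus $\mathbf E\sum_{e\in\mathcal T}d_e$. Root the tree and bound $d_e$ by the degree of the child endpoint of $e$. No vertex is used twice, so the sum is at most $\sum_vd_v=2W$. ∎

### A.5 Proof of Proposition 4.3

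If $g$ has independent standard Cauchy entries, then $b_e^\top S^tg$ is distributed as $2\Delta_e$ times a standard Cauchy variable. The absolute value of such a variable is below $\frac12$ with probability less than $\frac13$, and above $2$ with the same probability. By Hoeffding's inequality, $O(\Lambda)$ samples give
$$\Delta_e\le a_e\le4\Delta_e$$
except with probability $e^{-\Lambda}$.

A test vector of the second kind is $x=(I-S^t)L^+\xi$, so that
$$b_e^\top x=\sqrt{R_e}\,z_e^\top(I-U)L^{+1/2}\xi.$$
The covariance of $\xi$ is $L$, which makes $L^{+1/2}\xi$ a standard Gaussian vector in $\mathcal H$. Thus $b_e^\top x$ is a centered Gaussian of variance $R_e\|(I-U)z_e\|^2$. By Lemma 4.1, this variance lies between $(1-2\Delta_e)R_e$ and $R_e$. By the chi-squared tail bound, $O(\Lambda/\delta)$ samples give
$$(1-\sqrt\delta)(1-2\Delta_e)R_e\le r_e\le(1+\sqrt\delta)R_e$$
except with probability $e^{-\Lambda}$.

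Both estimates hold for all edges, except with probability $2Me^{-\Lambda}\le e^{-\Lambda/2}$. Suppose that they do. An admissible edge then has $\Delta_e\le\tau$. This implies the first two bounds in (3), and the third follows from $R_e\le2r_e$.

Conversely, an edge with $\Delta_e\le\tau/4$ and $d_eR_e\le8$ is admissible. By Lemma 4.2, the edges violating the first condition weigh at most $32W\ln N/(t\tau^2)\le W/4$. Those violating the second also weigh at most $W/4$. ∎

### A.6 Proof of Theorem 4.4

Fix the colors, so that only the picks are random. Let $Z_v=z_ez_e^\top$ if $v$ picks $e$, and $Z_v=0$ if it picks nothing. These matrices are independent and satisfy $Z_v^2=Z_v$. Define
$$Z=\sum_vZ_v,\qquad\bar Z=\mathbf EZ,\qquad\Gamma=\sum_{e\text{ eligible}}w_eR_ez_ez_e^\top.$$
Then $0\preceq\Gamma\preceq I$, and (3) gives
$$\|\bar Z-\delta\Gamma\|\le2\delta^{3/2},\qquad\|\bar Z\|\le2\delta.\tag{6}$$
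Let $P$ be the orthogonal projection onto $\operatorname{span}\{z_e:e\in F\}$, which is the range of $Z$, and let $P^\perp=I-P$.

The plan is to show that $I-K\approx P-\delta\Gamma$, and that $P\approx Z\approx\bar Z$ on smoothed vectors. The first part is deterministic.

**Lemma A.1.** *For every outcome of the picks, $P\preceq64Z$. Moreover, for all $y\in\mathcal H$,*
$$|y^\top(I-K-P+\delta\Gamma)y|\le\sqrt\delta\,\|Py\|^2+3\delta^{3/2}\|y\|^2.\tag{7}$$

*Proof.* Write $y=L^{1/2}x$, so that $b_e^\top x=\sqrt{R_e}\,z_e^\top y$. In particular, $x$ is constant on every contraction set exactly when $Py=0$.

Obtain $x'$ from $x$ by copying, for every $e\in F$, the value at the head of $e$ to its tail. The tails are distinct and none of them is a head, so $x'$ is constant on every contraction set. By $L\preceq2D$ and (3),
$$\|Py\|^2\le\|x-x'\|_L^2\le2\sum_{e\in F}d_e(b_e^\top x)^2\le64\sum_{e\in F}(z_e^\top y)^2=64\,y^\top Zy.$$

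Next, $A=L^{1/2}Q$ has the same range as $P^\perp$, and $L_c=A^\top(I-\delta\Gamma)A$. The vector $u=Ky=AL_c^+A^\top y$ lies in this range and satisfies $A^\top(I-\delta\Gamma)u=A^\top y$. Hence $K$ vanishes on the range of $P$ and inverts $P^\perp(I-\delta\Gamma)P^\perp$ on the range of $P^\perp$. The Neumann series gives
$$\|K-P^\perp-\delta P^\perp\Gamma P^\perp\|\le2\delta^2.$$
Finally,
$$\delta\,\Big|\|\Gamma^{1/2}P^\perp y\|^2-\|\Gamma^{1/2}y\|^2\Big|\le2\delta\|Py\|\|y\|\le\sqrt\delta\,\|Py\|^2+\delta^{3/2}\|y\|^2.$$
The last two displays imply (7). ∎

For $T\subseteq\mathcal V$, write $Z_T=\sum_{v\in T}Z_v$. By (6), $\|\mathbf EZ_T\|\le2\delta$.

**Lemma A.2.** *Fix $T$ and matrices $X,Y$ with $N$ rows and at most $N$ columns. Suppose that $\|X^\top z_e\|\le\alpha$ and $\|Y^\top z_e\|\le\beta$ for all eligible $e$. Except with probability $2Ne^{-\Lambda}$,*
$$\|X^\top(Z_T-\mathbf EZ_T)Y\|\le3\sqrt{\delta\Lambda}\,\max\{\beta\|X\|,\alpha\|Y\|\}+2\alpha\beta\Lambda.$$
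*If $X$ is a single column, the term $\alpha\|Y\|$ may be omitted.*

*Proof.* I use the following consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $A_v$ be independent matrices with at most $N$ rows and columns. Suppose that $\|A_v\|\le m$, and that both $\|\sum\mathbf EA_vA_v^\top\|$ and $\|\sum\mathbf EA_v^\top A_v\|$ are at most $s^2$. Then $\|\sum(A_v-\mathbf EA_v)\|\le2s\sqrt\Lambda+2m\Lambda$, except with probability $2Ne^{-\Lambda}$.

Take $A_v=X^\top Z_vY$ for $v\in T$, and $m=\alpha\beta$. Then
$$\sum_{v\in T}\mathbf EA_vA_v^\top\preceq\sum_{e\text{ eligible}}p_e\|Y^\top z_e\|^2X^\top z_ez_e^\top X\preceq\beta^2X^\top\bar ZX,$$
which has norm at most $2\delta\beta^2\|X\|^2$. Symmetrically, the other sum has norm at most $2\delta\alpha^2\|Y\|^2$. If $X$ is a column, the first sum is a scalar and equals the trace of the second, so it bounds both. ∎

**Lemma A.3.** *With probability at least $1-e^{-\Lambda/2}$,*
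$$\|U(Z-\bar Z)U\|\le5\delta^{3/2}\qquad\text{and}\qquad\|(Z^2-Z)U\|\le196\,\delta\Lambda.$$

*Proof.* The first bound is Lemma A.2 with $X=Y=U$ and $\alpha=\beta=\delta/\Lambda$.

For the second, fix $T$ and put $Y_0=Z_{\mathcal V\setminus T}U$. Apply Lemma A.2 to the set $\mathcal V\setminus T$ with $Y=U$, $\alpha=1$ and $\beta=\delta/\Lambda$. Do so once with $X=I$, and once with $X=z_e$ for each eligible $e$. Adding the contribution $2\delta$ of the mean gives
$$\|Y_0\|\le2\delta+3\sqrt{\delta\Lambda}+2\delta\le7\sqrt{\delta\Lambda},$$
$$\|Y_0^\top z_e\|\le2\delta+3\sqrt{\delta\Lambda}\,\frac\delta\Lambda+2\delta\le7\delta.$$
The matrix $Z_T$ is independent of $Y_0$. Condition on $Y_0$ and apply the lemma to $T$, with $X=I$, $Y=Y_0$, $\alpha=1$ and $\beta=7\delta$:
$$\|Z_TZ_{\mathcal V\setminus T}U\|\le14\delta\sqrt{\delta\Lambda}+21\delta\Lambda+14\delta\Lambda\le49\,\delta\Lambda.\tag{8}$$

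Now label the vertices by distinct elements of $\mathbb F_2^h$, where $2^h<2N$. For $s\in\mathbb F_2^h$, let $T_s$ contain the vertices whose label is orthogonal to $s$. Any two vertices are separated by exactly half of these sets. Since $Z_v^2=Z_v$,
$$Z^2-Z=\sum_{v\ne v'}Z_vZ_{v'}=\frac2{2^h}\sum_s\big(Z_{T_s}Z_{\mathcal V\setminus T_s}+Z_{\mathcal V\setminus T_s}Z_{T_s}\big).$$
The second bound follows from (8), applied to the sets $T_s$ and their complements.

Lemma A.2 was used at most $1+4N(M+2)\le13NM$ times. By (2) and $N\le2M$, the total failure probability is at most $26N^2Me^{-\Lambda}\le e^{-\Lambda/2}$. ∎

To prove the theorem, assume the bounds of Lemma A.3 and let $y=Uy_0$ for a unit vector $y_0\in\mathcal H$. Then $\|y\|\le1$ and
$$\|Py\|^2\le64\,y^\top Zy\le64(2\delta+5\delta^{3/2})\le192\,\delta.$$
Lemma A.1 shows that $\|Z^+\|\le64$. Since $P-Z=Z^+(Z-Z^2)$ and $Z^+y=Z^+Py$,
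$$|y^\top(P-Z)y|\le64\,\|Py\|\,\|(Z^2-Z)y\|=O(\Lambda\delta^{3/2}).$$
In addition, $|y^\top(Z-\delta\Gamma)y|\le7\delta^{3/2}$ by (6) and Lemma A.3. Inserting these estimates into (7) gives $|y^\top(I-K)y|=O(\Lambda\delta^{3/2})$. As $U(I-K)U$ is symmetric, this is (5). ∎

### A.7 Proof of Proposition 4.5

An admissible edge is eligible with probability $\frac14$. It then loses at least a fraction $\delta$ of its weight. The admissible edges weigh at least $W/2$, which gives the first claim.

For the second, fix the colors. Independence and $Z_v^2=Z_v$ give
$$\mathbf EZ^2=\bar Z+\bar Z^2-\sum_v(\mathbf EZ_v)^2\preceq\bar Z+\bar Z^2.$$
Since $P-2Z+Z^2=(P-Z)^2\succeq0$, it follows from (6) that
$$\mathbf EP\succeq\bar Z-\bar Z^2\succeq\delta\Gamma-6\delta^{3/2}I.$$
Therefore, by (7),
$$\mathbf EK\preceq I-(1-\sqrt\delta)\,\mathbf EP+\delta\Gamma+3\delta^{3/2}I\preceq(1+10\delta^{3/2})I.$$
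Evaluating both sides at $L^{+1/2}b$ and averaging over the colors completes the proof. ∎

### A.8 Proof of Theorem 3.4

The number of edges never increases and $M\le W/w_{\min}$. Hence (2) holds at every level, provided that $C_0\ge20$ and $\theta\le10^{-6}$.

*Termination.* Let $W_\ell$ be the total weight of $G_\ell$. For an edge $e$ of the original graph, put $b_{e,\ell}=Q_\ell^\top\cdots Q_1^\top b_e$, and define
$$\Psi_\ell=\sum_{e\in\mathcal E}b_{e,\ell}^\top L_\ell^+b_{e,\ell}.$$
Initially $\Psi_0\le M/w_{\min}$, so $\sqrt{\Psi_0W_0}\le W/w_{\min}$. If $G_\ell$ has more than one vertex, some original edge survives in it. Its effective resistance in $G_\ell$ is at least $1/W_\ell$, and hence $\Psi_\ell W_\ell\ge1$.

Set $\Phi_\ell=\sqrt{\Psi_\ell W_\ell}$ if all test vectors used to build $G_1,\dots,G_\ell$ were accurate. Set $\Phi_\ell=0$ otherwise, and also once a single vertex has been reached. By Proposition 4.5 and Cauchy–Schwarz,
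$$\mathbf E[\Phi_{\ell+1}\mid\text{first }\ell\text{ levels}]\le\sqrt{(1-\delta/8)(1+10\delta^{3/2})}\;\Phi_\ell\le e^{-\delta/20}\Phi_\ell.$$
Markov's inequality gives $\Pr(\Phi_{\bar c}\ge1)\le(W/w_{\min})e^{-\Lambda}$.

*Accuracy.* Combine this with Proposition 4.3 and Theorem 4.4. Except with probability
$$2\bar c\,e^{-\Lambda/2}+(W/w_{\min})e^{-\Lambda},\tag{9}$$
the hierarchy ends in a single vertex and every level has $\sigma_\ell\le C_1\Lambda\delta^{3/2}$. In that case, for small enough $\theta$,
$$\sum_\ell\sigma_\ell\le21C_1\Lambda^2\sqrt\delta=21C_1\sqrt\theta\,\epsilon\le\epsilon/2.$$
Proposition 3.3 bounds the error of the V-cycle by $e^{\epsilon/2}-1\le\epsilon$.

The choice of $\theta$ does not depend on $C_0$. Moreover, $\bar c=O(\Lambda^5/\epsilon^2)$, and both $1/\epsilon$ and $W/w_{\min}$ are at most $e^{\Lambda/C_0}$. For large $C_0$, the quantity (9) is therefore at most $e^{-\Lambda/4}\le N^{-10}$. The operations are counted in Appendix B. ∎

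### A.9 Proof of Theorem 5.1

Given a partition, let $\partial_v$ be the weight of the edges at $v$ that leave its part. Let $\alpha\in(0,1]$ and $\phi=\alpha/\rho$. Call a part $\mathcal C$ *linked* if there are $\phi'\ge\phi$ and vertex weights $\mu_v\ge\max\{d_v,(\alpha/\phi')\partial_v\}$ such that
$$w(\mathcal A,\mathcal C\setminus\mathcal A)\ge\phi'\min\{\mu(\mathcal A),\mu(\mathcal C\setminus\mathcal A)\}\quad\text{for all }\mathcal A\subseteq\mathcal C.\tag{10}$$
The left-hand side is the weight of the edges between the two sets. A linked part is connected.

*Linked parts give (4).* Let $\Pi$ take the $\mu$-weighted average on each part, and put $y=x-\Pi x$. Let $E_{\mathcal C}$ be the sum of $w_e(b_e^\top x)^2$ over the edges inside $\mathcal C$. Since $\mu_v\ge d_v$, Cheeger's inequality and (10) give
$$\sum_{v\in\mathcal C}\mu_vy(v)^2\le2E_{\mathcal C}/\phi'^2.$$
Use the two lower bounds on $\mu_v$ in turn and sum over the parts:
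$$\|y\|_D^2\le\frac2{\phi^2}\|x\|_L^2,\qquad\sum_v\partial_vy(v)^2\le\frac2{\alpha\phi}\|x\|_L^2.$$
Inside a part, $y$ and $x$ have the same differences. Between parts, use $(y(u)-y(v))^2\le2y(u)^2+2y(v)^2$, as in Loukas's local variation bound. This yields
$$\|y\|_L^2\le\sum_{\mathcal C}E_{\mathcal C}+2\sum_v\partial_vy(v)^2\le\Big(1+\frac{4\rho}{\alpha^2}\Big)\|x\|_L^2.$$
Thus (4) holds with $\gamma=3/\alpha$.

*Existence.* Take $\alpha=1/(4\log_2N)$, $\phi'=\phi$ and $\mu_v=d_v+\rho\,\partial_v$. Start with a single part. As long as some part violates (10), split it along a violating cut and update $\mu$. The process ends with all parts linked.

Pay for each split by charging $\phi\mu_v$ to every vertex $v$ on the side with fewer vertices. A vertex is charged at most $\log_2N$ times, and $\mu_v$ never decreases. The final cut weight therefore satisfies
$$W_c\le\phi\log_2N\,(2W+2\rho W_c)=\frac W{2\rho}+\frac{W_c}2,$$
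that is, $W_c\le W/\rho$.

*Computation.* Goranci et al. (2021, Section 4) prove the following for unweighted graphs with parallel edges. For some $\alpha=1/\operatorname{polylog}M$ and any $\phi\in(0,1)$, one can find with high probability, in time $(M/\phi)\operatorname{polylog}M$, a partition with two properties:

- It cuts at most $\phi M\operatorname{polylog}M$ edges.
- For each part there is $\phi'\ge\phi$ such that the induced subgraph, with $\lceil\alpha/\phi'\rceil$ loops added for every boundary edge, has conductance at least $\phi'$.

Taking $\mu$ to be the degrees in these subgraphs shows that the parts are linked. They remain so if $\alpha$ is decreased. One may thus assume that at most $\phi M/\alpha$ edges are cut, and then choose $\phi=\alpha/\rho$. ∎

### A.10 Proof of Theorem 5.2

Keep parallel edges separate, so that every consistent coarsening is again unweighted. Apply Theorem 5.1 repeatedly, with one integer $\rho$ and one value of $\gamma$ valid for all levels. Level $\ell$ then has at most $M/\rho^\ell$ edges.

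I show by induction, starting from the coarsest level, that $B_\ell$ defines a symmetric form on $1^\perp$ lying between $\frac12L_\ell^+$ and $\frac32L_\ell^+$. For $\ell=0$ this gives the claimed error bound.

Drop the level index and let $B'$ be the cycle of the next level. The preconditioner is
$$\hat B=(I-S^\rho)L^+ +QB'Q^\top.$$
For $\lambda\in(0,2]$,
$$\frac1{\lambda+2/\rho}\le\frac{1-(1-\lambda/2)^\rho}\lambda\le\frac1\lambda.$$
Expanding in the eigenvectors of $D^{-1}L$ shows that, as a form on $1^\perp$, the first term of $\hat B$ lies between $(L+2D/\rho)^{-1}$ and $L^+$. Consistency gives $QL_c^+Q^\top\preceq L^+$ on $1^\perp$. Hence $\hat B\preceq\frac52L^+$.

For a lower bound, let $b\perp1$ and write $x=L^+b=y+Qx_c$, where $Qx_c=\Pi x$. By (4),
$$\|y\|_{L+2D/\rho}^2+\|x_c\|_{L_c}^2\le\big(3\gamma^2\rho+(1+\gamma\sqrt\rho)^2\big)\|x\|_L^2\le7\gamma^2\rho\,\|x\|_L^2.$$
Applying Cauchy–Schwarz to $\|x\|_L^2=b^\top y+(Q^\top b)^\top x_c$ gives
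$$b^\top L^+b\le7\gamma^2\rho\,\big(b^\top(L+2D/\rho)^{-1}b+b^\top QL_c^+Q^\top b\big)\le14\gamma^2\rho\;b^\top\hat Bb.$$

The preconditioned system thus has condition number at most $35\gamma^2\rho$. After $q=O(\gamma\sqrt\rho)$ Chebyshev iterations, the error operator is a fixed polynomial in $\hat BL$ of $L$-norm at most $\frac12$. Such a polynomial is self-adjoint with respect to $L$, which completes the induction. The choice of $\rho$ and the resulting cost are given next. ∎

## B Complexity analysis

A Jacobi sweep, a restriction and a lifting each take time linear in the number of edges of the level at which they are performed.

- *V-cycle.* Algorithm 2 builds $O(\Lambda^5/\epsilon^2)$ levels with at most $M$ edges each, and uses $t=O(\Lambda^5/\delta^4)=O(\Lambda^{21}/\epsilon^8)$. One cycle costs $O(M\Lambda^{26}/\epsilon^{10})$.

- *Its construction.* The dominant step is the relaxation of $O(\Lambda/\delta)$ test vectors per level. The total cost is $O(M\Lambda^{31}/\epsilon^{12})$.

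- *Chebyshev cycle.* Level $\ell$ is visited $q^\ell$ times, and each visit costs $O(q\rho\cdot M/\rho^\ell)$. If $q\le\rho/2$, the costs sum to $O(q\rho M)$. Taking $\rho$ to be a large constant multiple of $\gamma^2$ ensures this and gives $O(M\gamma^4)$. With $\gamma=12\log_2N$, this is $O(M\log^4N)$.

- *Its construction.* Use the randomized decomposition, for which $\gamma=\operatorname{polylog}M$. Take $\rho$ to be a large constant multiple of $\gamma^6$, so that $q\le\rho^{2/3}\le\rho/2$. Stop at the first level with at most $M^{1/4}$ edges and compute its pseudoinverse directly. Every decomposition then succeeds with probability high in terms of $M$, and together they cost $M\operatorname{polylog}M$. Since $\rho^{c-1}\le M^{3/4}$, the last level is visited $q^c\le qM^{1/2}$ times, at cost $O(M^{1/2})$ each. The cycle therefore still costs $O(q\rho M)=M\operatorname{polylog}M$.
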